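# Optimality conditions in set-valued optimization using finitely many base points: the critical Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized derivatives of a set-valued mapping are taken at single points of its graph, whereas the set criterion compares whole values. We study how many points of a value are needed to pass from one to the other, for problems with a closed feasible set in $\mathbb R^n$, a solid ordering cone and cone-closed values. A feasible point is called a $p$-point solution if some $p$ elements of its value cannot be strictly improved simultaneously at nearby feasible points. If the objective is $\alpha$-Hölder and $\alpha>n/p$, every strict local l-minimal solution is a limit of $p$-point solutions. For $n\ge3$ this fails for every $\alpha<n/p$, so no finite number serves all continuous problems. For $n\le2$, on the contrary, $n+1$ points suffice for every continuous objective. The case $n\geq 3$, $\alpha=n/p<1$ is left open. The values need not be convex or compact. We deduce optimality conditions in terms of approximations and, for Euclidean image spaces and $\alpha>n/p$, a quadratic multiplier rule.

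**Keywords:** set optimization, l-minimal solutions, approximations, vectorization, Hölder continuity, optimality conditions

## 1. Introduction

Solutions of a set-valued optimization problem are usually defined in one of two ways. The vector criterion asks that one element of the optimal value be undominated. The set criterion, see Kuroiwa, Tanaka and Ha (1997), asks this of the value as a whole. For the vector criterion there are first- and second-order conditions that need very little regularity, among them those of Khanh and Tuan (2011, 2015). These use approximations, in the sense of Allali and Amahroq (1997), at one base point of the graph. For the set criterion, the Fermat rule of Bouza, Quintana, Tammer and Tuan (2021) requires Lipschitz data and involves all weakly minimal elements of the optimal value.

We consider the problem

$$(P):\qquad \min F(x)\quad\text{subject to } x\in\Omega,$$

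where $\Omega\subseteq\mathbb R^n$ is closed and $F$ takes cone-closed values in a Banach space $Y$, ordered by a closed convex cone $Y^+$ with nonempty interior. A typical feasible set is $\Omega=\{x\in S:G(x)\cap(-Z^+)\ne\emptyset\}$.

Gadhi and Ichatouhane (2022) proposed to carry the method of approximations over to the set criterion by making the approximation independent of the base point, and they asked for second-order conditions. However, their approximations may follow a single element of the value, and this is not enough: Example 1 below contradicts their Theorem 1. Their programme thus leads to a basic question. *How many base points does the set criterion need?*

We call a feasible point a $p$-point solution if it is a local weak solution, in the vector sense, for the product of $p$ copies of $F$. Every necessary condition for the vector criterion, of any order, applies at such a point. We determine the numbers $p$ for which every strict local l-minimal solution is a limit of $p$-point solutions.

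- If $F$ is $\alpha$-Hölder, every $p>n/\alpha$ suffices (Theorem 1). For Lipschitz data the least number is $n+1$.
- If $n\le2$, then $p=n+1$ suffices for every continuous $F$ (Theorem 2).
- If $n\ge3$, no $p<n/\alpha$ suffices for all $\alpha$-Hölder mappings. This is so even without constraints and with finite values in $\mathbb R^2$ (Theorem 3).

Examples show that the passage to the limit, the strictness and, in the plane, the continuity cannot simply be dropped.

The closest earlier work is that of Eichfelder, Quintana and Rocktäschel (2022), who introduced the $p$-fold vector problem. They proved that a finite $p$ is exact for special classes, such as convex graphs or polytopal values. For general problems their $p$ is a covering number of the values, which grows with the required accuracy. Their results concern global solutions. Ours concern local solutions and their limits, and give a number that depends only on $n$ and $\alpha$. For finitely many convex or quasiconvex criteria, reductions of Helly type are classical; see Ward (1989) and Ehrgott and Nickel (2002).

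Theorem 1 starts from the discretization customary in semi-infinite programming (Hettich and Kortanek, 1993), and its proof is short. The main work lies in Theorems 2 and 3. The former is akin to the topological theorem of Helly (1930). The latter was suggested by the dimension-raising open mappings of Anderson (1956) and Walsh (1975), but its construction is explicit and does not use them.

Section 2 collects the definitions. Section 3 proves the reduction theorems, and Section 4 their sharpness. Sections 5 and 6 contain necessary and sufficient optimality conditions, and Section 7 concludes.

## 2. Preliminaries

Throughout, $\Omega\ne\emptyset$, $Y^+\ne Y$, $e\in\operatorname{int}Y^+$ is fixed, and $\mathbb B$ is the closed unit ball of $Y$. We assume that

$$E(x):=F(x)+Y^+$$

is nonempty, closed and different from $Y$ for every $x\in\Omega$. We use the standard scalarization (Gerth and Weidner, 1990; Hernández and Rodríguez-Marín, 2007)

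$$g(x,y)=\inf\{s\in\mathbb R: y+se\in E(x)\}.$$

It is finite, satisfies $g(x,y+se)=g(x,y)-s$, and is Lipschitz in $y$ with a constant $\kappa$ independent of $x$. Moreover,

$$g(x,y)\le0\iff y\in E(x),\qquad g(x,y)<0\iff y\in F(x)+\operatorname{int}Y^+ .$$

We write $x'\preceq x$ if $F(x)\subseteq E(x')$, or equivalently if $g(x',\cdot)\le g(x,\cdot)$.

We call $F$ *continuous* if each $g(\cdot,y)$ is continuous on $\Omega$. For $0<\alpha\le1$, we call $F$ *$\alpha$-Hölder* if each $g(\cdot,y)$ is locally $\alpha$-Hölder on $\Omega$. Both properties follow from the corresponding ones for the Hausdorff distance.

**Definition 1.** A point $\bar x\in\Omega$ is

- a *local weak l-minimal solution* if no $x\in\Omega\setminus\{\bar x\}$ near $\bar x$ satisfies $F(\bar x)\subseteq F(x)+\operatorname{int}Y^+$;
- a *strict local l-minimal solution* if no $x\in\Omega\setminus\{\bar x\}$ near $\bar x$ satisfies $x\preceq\bar x$;
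- *l-minimal* if $x\in\Omega$ and $x\preceq\bar x$ imply $\bar x\preceq x$.

**Definition 2.** A point $\bar x\in\Omega$ is a *$p$-point solution* if there are $y_1,\dots,y_p\in F(\bar x)$, called *base points*, such that no $x\in\Omega$ near $\bar x$ satisfies

$$\{y_1,\dots,y_p\}\subseteq F(x)+\operatorname{int}Y^+ .$$

Repetitions are allowed. The case $p=1$ is the vector criterion. Every $p$-point solution is a local weak l-minimal solution.

**Definition 3.** Let $Y$ be Euclidean. A point $\bar x\in\Omega$ satisfies the *multiplier rule* $(M_p)$ if there are $y_1,\dots,y_p\in F(\bar x)$ and $\lambda_1,\dots,\lambda_p$ in the positive dual cone of $Y^+$, not all zero, such that

$$\sum_{i=1}^p\Big(\langle\lambda_i,z_i-y_i\rangle+\|z_i-y_i\|^2\Big)\ge0 \tag{1}$$

for all $x\in\Omega$ near $\bar x$ and all $z_1,\dots,z_p\in E(x)$.

It is enough to verify (1) with $y_i\in E(\bar x)$. Indeed, write $y_i=y_i'+k_i$ with $y_i'\in F(\bar x)$ and $k_i\in Y^+$, and apply (1) to the points $z_i+k_i$.

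**Lemma 1.** *Let $\bar x\in\Omega$ and $w_1,\dots,w_s\in Y$, with $1\le s\le p$. If no $x\in\Omega$ near $\bar x$ satisfies $g(x,w_i)<g(\bar x,w_i)$ for all $i$, then $\bar x$ is a $p$-point solution.*

**Proof.** Write $w_i+g(\bar x,w_i)e=y_i+k_i$ with $y_i\in F(\bar x)$ and $k_i\in Y^+$. If $y_i$ belongs to $F(x)+\operatorname{int}Y^+$, then so does $y_i+k_i$, and hence $g(x,w_i)<g(\bar x,w_i)$. ∎

**Definition 4** (Khanh and Tuan, 2011, 2015). Let $\bar x\in\Omega$ and $\bar y\in F(\bar x)$. A set $\mathcal A\subseteq L(\mathbb R^n,Y)$ is a *first-order approximation* of $F$ at $(\bar x,\bar y)$ if, for each $\varepsilon>0$,

$$(F(\bar x+h)-\bar y)\cap(\mathcal Ah+\varepsilon\|h\|\mathbb B)\ne\emptyset$$

for all small $h$ with $\bar x+h\in\Omega$. A pair $(\mathcal A,\mathcal B)$, where $\mathcal B$ is a set of bilinear mappings, is a *second-order approximation* if the same holds with $\mathcal Ah+\mathcal B(h,h)+\varepsilon\|h\|^2\mathbb B$.

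In $L(\mathbb R^n,Y)$, pointwise and norm convergence coincide. Thus $\mathcal A$ is *asymptotically pointwise compact* if its bounded sequences have convergent subsequences, and so do the sequences $A_k/\|A_k\|$ with $A_k\in\mathcal A$ and $\|A_k\|\to\infty$. We denote by $\mathbb A$ the set of all limits of these two kinds.

Finally, $T(\Omega,\bar x)$ is the contingent cone. The set $T^2(\Omega,\bar x,v)$ consists of all $w$ such that $\bar x+t_kv+t_k^2w_k\in\Omega$ for some $t_k\downarrow0$ and $w_k\to w$.

## 3. Reduction to finitely many base points

**Proposition 1.** *Let $\Omega$ be compact, $F$ continuous and $\bar x\in\Omega$. Let $U$ be a relatively open subset of $\Omega$ containing $\{x:x\preceq\bar x\}$, and let $C\subseteq\Omega$ be a compact set containing all l-minimal points. Suppose that, for all $y_0,\dots,y_p\in Y$, the set*

$$\big\{\big(g(x,y_i)-g(x,y_0)\big)_{i=1}^p:\ x\in C\big\} \tag{2}$$

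*has Lebesgue measure zero in $\mathbb R^p$. Then $U$ contains an l-minimal $p$-point solution. If $Y$ is Euclidean, $U$ also contains an l-minimal point satisfying $(M_p)$.*

**Proof.** The sets $\{x':x'\preceq x\}$ are compact. By Zorn's lemma, each of them contains an l-minimal point. Hence every lower semicontinuous function on $\Omega$ that is nondecreasing for $\preceq$ has an l-minimal minimizer.

- **Choice of reference points.** For each $x\in\Omega\setminus U$ there is $y\in F(\bar x)$ with $g(x,y)>0$. By compactness there are $y_1,\dots,y_q\in F(\bar x)$ and $\eta>0$ such that $\max_ig(x,y_i)>3\eta$ on $\Omega\setminus U$.

  The sets (2) are null. So, for almost every $r\in(-\eta,\eta)^q$, there is no $x\in C$ at which $p+1$ of the numbers $g(x,y_i)-r_i$ coincide. Fix such an $r$ and put
  $$s=\min_{x\in\Omega}\max_i\,(g(x,y_i)-r_i),\qquad w_i=y_i+(r_i+s)e,\qquad \psi(x)=\max_ig(x,w_i).$$
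  Since $g(\bar x,y_i)\le0$, we have $s<\eta$. Therefore $\min_\Omega\psi=0$ and $\psi>\eta$ outside $U$. At each $x\in C$, at most $p$ of the numbers $g(x,w_i)$ vanish.

- **The first assertion.** Let $x^*$ be an l-minimal minimizer of $\psi$. Then $x^*\in U\cap C$, and $I=\{i:g(x^*,w_i)=0\}$ has between $1$ and $p$ elements. The other functions $g(\cdot,w_i)$ remain negative near $x^*$. Thus $\max_{i\in I}g(x,w_i)\ge0$ near $x^*$, and Lemma 1 applies.

- **The multiplier rule.** For $\tau>0$, let $u_i=w_i-\tau e$ and
  $$\psi_\tau(x)=\sum_{i=1}^q\operatorname{dist}(u_i,E(x))^2 .$$
  This function is nondecreasing for $\preceq$, and it is positive because $\psi\ge0$. It is lower semicontinuous because $E$ has a closed graph and $Y$ is finite dimensional. Let $x_\tau$ be an l-minimal minimizer.

  From $\psi_\tau(x_\tau)\le\psi_\tau(x^*)\le q\tau^2\|e\|^2$ we get $g(x_\tau,w_i)\le c\tau$ for all $i$, where $c=\kappa\sqrt q\,\|e\|$. Hence $x_\tau\in U$ for small $\tau$.

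  Let $I_\tau=\{i:g(x_\tau,u_i)\ge0\}$. For $i\in I_\tau$ we have $-\tau\le g(x_\tau,w_i)\le c\tau$. By compactness of $C$, the set $I_\tau$ has at most $p$ elements when $\tau$ is small. The remaining terms of $\psi_\tau$ vanish near $x_\tau$.

  For $i\in I_\tau$, let $\hat y_i$ be a point of $E(x_\tau)$ nearest to $u_i$, and put $\lambda_i=2(\hat y_i-u_i)$. These vectors are not all zero. They lie in the dual cone because $\hat y_i+Y^+\subseteq E(x_\tau)$. For $x$ near $x_\tau$ and $z_i\in E(x)$,
  $$\sum_{i\in I_\tau}\|z_i-u_i\|^2\ge\sum_{i\in I_\tau}\|\hat y_i-u_i\|^2 .$$
  Expanding the squares gives (1) with the points $\hat y_i\in E(x_\tau)$. If $I_\tau$ has fewer than $p$ elements, we add terms with $\lambda_i=0$. ∎

**Theorem 1.** *Let $F$ be $\alpha$-Hölder and let $p>n/\alpha$.*

1. *Every strict local l-minimal solution is a limit of $p$-point solutions.*
2. *If $\Omega$ is compact and $\bar x$ is l-minimal, every neighborhood of $\{x\in\Omega:E(x)=E(\bar x)\}$ contains an l-minimal $p$-point solution.*

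*If $Y$ is Euclidean, both statements also hold with points satisfying $(M_p)$ in place of $p$-point solutions.*

**Proof.** An $\alpha$-Hölder image of a compact subset of $\mathbb R^n$ has Hausdorff dimension at most $n/\alpha<p$. Thus the sets (2) are null, and the second statement follows from Proposition 1 with $C=\Omega$. For the first, intersect $\Omega$ with an arbitrarily small closed ball centered at the solution, and let $U$ be the part of $\Omega$ in the open ball. ∎

The measure argument is not available for continuous data, since the sets (2) may then have interior points. In low dimension a topological argument replaces it.

**Theorem 2.** *Let $n\le2$ and let $F$ be continuous. Every strict local l-minimal solution $\bar x$ is a limit of $(n+1)$-point solutions.*

**Proof.** Let $n=1$ and let $\rho>0$ be small. Choose $y_\pm\in F(\bar x)$ such that $g(\bar x\pm\rho,y_\pm)>0$ whenever $\bar x\pm\rho\in\Omega$. The function $\max\{g(\cdot,y_-),g(\cdot,y_+)\}$ is nonpositive at $\bar x$. So its minimum on $\Omega\cap[\bar x-\rho,\bar x+\rho]$ is attained in the open interval, and Lemma 1 applies.

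Let $n=2$. Suppose that an open disc $D$ centered at $\bar x$ contains no $3$-point solution. Define the open sets

$$O(y,r)=D\setminus\{x\in\Omega:g(x,y)\le r\},\qquad y\in Y,\ r\in\mathbb R,$$

and call their connected components *pieces*. We say that an open set $O\subseteq D$ *has a hole* if one of the following classically equivalent conditions holds:

- a closed curve in $O$ has nonzero winding number about a point outside $O$;
- the singular homology group $H_1(O)$ is nonzero;
- $D\setminus O$ has a nonempty compact, relatively open subset.

*Step 1. A union $O$ of at most three sets $O(y_i,r_i)$ has no hole.*

The empty union is trivial. Otherwise, suppose that $H$ is a nonempty compact, relatively open subset of $D\setminus O$. Let $z$ minimize $u=\max_i(g(\cdot,y_i)-r_i)$ on $H$. A point $x\in\Omega$ near $z$ with $u(x)<u(z)\le0$ would belong to $D\setminus O$, and hence to $H$. This is impossible. By Lemma 1, $z$ is a $3$-point solution, a contradiction.

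*Step 2. A union of at most three pieces has no hole.*

Consider unions of at most three members, each of which is a piece or a set $O(y,r)$. We argue by induction on the number of pieces, starting from Step 1.

Let one member be a component $V$ of $O=O(y,r)$, and let $R$ be the union of the other members. By induction, $H_1(R)=H_1(O\cup R)=0$. The open sets $V\cup R$ and $(O\setminus V)\cup R$ have intersection $R$ and union $O\cup R$. The Mayer–Vietoris sequence

$$H_1(R)\to H_1(V\cup R)\oplus H_1((O\setminus V)\cup R)\to H_1(O\cup R)$$

gives $H_1(V\cup R)=0$.

*Step 3. A minimal family of pieces with a hole.*

By strictness, the sets $O(y,0)$ with $y\in F(\bar x)$ cover a small circle around $\bar x$. None of them contains $\bar x$. Hence some finite union of pieces has a hole. Let $V_1,\dots,V_k$ be such a family with $k$ minimal. By Step 2, $k\ge4$.

Fix a point $a\notin\bigcup_jV_j$ about which some closed curve in $\bigcup_jV_j$ winds. Among these curves choose one, $\gamma$, composed of the least possible number $\ell$ of arcs, each lying in an assigned piece $V_j$. All pieces are used, by minimality of $k$. Consecutive arcs have different pieces, since otherwise they could be merged.

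Nonconsecutive arcs have disjoint pieces. Indeed, suppose that the pieces of the $i$-th and $j$-th arcs meet, where $2\le j-i\le\ell-2$. Join these arcs by a path running first in one piece and then in the other. This splits $\gamma$ into two closed curves with $j-i+1$ and $\ell-(j-i)+1$ arcs. Both numbers are less than $\ell$, and one of the two curves winds about $a$, a contradiction.

Thus $\ell=k$. We label the pieces so that the $j$-th arc $\gamma_j$ lies in $V_j$. Since $k\ge4$, no point belongs to three of the $V_j$.

Let $V_j$ be a component of $O(y_j,r_j)$. By compactness of $\gamma_j\cap\Omega$, there is $s_j>r_j$ with $\gamma_j\subseteq O(y_j,s_j)$. Let $W_j\subseteq V_j$ be the component of $O(y_j,s_j)$ containing $\gamma_j$. A point $x\in D\cap\operatorname{cl}(W_j\cap\Omega)$ satisfies $g(x,y_j)\ge s_j>r_j$, and therefore belongs to $V_j$. Consequently,

$$\text{each point of $D$ lies in at most two of the sets }\operatorname{cl}(W_j\cap\Omega). \tag{3}$$

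*Step 4. Closing the hole.*

Let $B$ be the open set of points off $\gamma$ about which $\gamma$ has nonzero winding number. The set $B\cup\gamma$ is a compact subset of $D$. Put $W'=W_2\cup\dots\cup W_k$. For $r\le s_1$, let $W(r)$ be the component of $O(y_1,r)$ containing $\gamma_1$, and set

$$H(r)=B\setminus(W(r)\cup W').$$

These sets are compact, because $\gamma\subseteq W(r)\cup W'$, and they shrink as $r$ decreases. We have $a\in H(s_1)$. For very negative $r$, the set $O(y_1,r)$ contains a closed disc containing $\gamma$, so that $H(r)=\emptyset$. Hence $r^*=\inf\{r:H(r)\ne\emptyset\}$ is finite.

The set $H=H(r^*)$ is nonempty. This is clear if $r^*=s_1$. Otherwise, every path in $O(y_1,r^*)$ lies in $O(y_1,r)$ for some $r>r^*$. So $W(r^*)=\bigcup_{r>r^*}W(r)$, and $H$ is an intersection of nested nonempty compact sets.

For every $r<r^*$ we have $B\setminus W'\subseteq W(r)$. Therefore

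$$g(x,y_1)\ge r^*\qquad\text{for all }x\in(B\cap\Omega)\setminus W'. \tag{4}$$

There is a point $z\in H\cap\operatorname{cl}W(r^*)$. If not, $H=(B\setminus\operatorname{cl}W(r^*))\setminus W'$ would be compact and relatively open in $D\setminus W'$. Then $W'$ would have a hole, contrary to the minimality of $k$.

A point of $D$ on the boundary of a component of an open set lies outside that open set. Thus $z\in\Omega$ and $g(z,y_1)\le r^*$. For the same reason, $g(z,y_j)\le s_j$ for every $j$ in

$$J=\{j\ge2:z\in\operatorname{cl}(W_j\cap\Omega)\}.$$

By (3), $J$ has at most two elements.

Now let $x\in\Omega$ be close to $z$, so that $x\in B$. If $x\notin W'$, then $g(x,y_1)\ge g(z,y_1)$ by (4). Otherwise $x\in W_j$ for some $j\in J$, and $g(x,y_j)>s_j\ge g(z,y_j)$. By Lemma 1, $z$ is a $3$-point solution in $D$. This contradiction completes the proof. ∎

## 4. Sharpness of the reduction

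In this section $Y=\mathbb R^2$, $Y^+=\mathbb R^2_+$ and $e=(1,1)$. With $f=(f_1,\dots,f_q):\mathbb R^n\to\mathbb R^q$ we associate the unconstrained problem with objective

$$F_f(x)=\{(i,-i)+f_i(x)e:\ i=1,\dots,q\}.$$

If $f$ is $\alpha$-Hölder, so is $F_f$, also for the Hausdorff distance.

**Lemma 2.**

1. *Suppose that $f(\bar x)=0$, and that $\min_if_i(x)>-1$ and $\max_if_i(x)>0$ for all $x\ne\bar x$ near $\bar x$. Then $\bar x$ is a strict local l-minimal solution.*
2. *Suppose that, for every set $I$ of at most $p$ indices, there are points $x'$ arbitrarily close to $x$ with $f_i(x')<f_i(x)$ for all $i\in I$. Then $x$ is not a $p$-point solution.*

**Proof.** We have $(i,-i)\in F_f(x)+Y^+$ if and only if $f_j(x)\le-|i-j|$ for some $j$. Near $\bar x$, this fails for any $i$ with $f_i(x)>0$. The second statement is immediate from Definition 2. ∎

**Example 1.** Let $f_i(x)=\langle a_i,x\rangle$, where $a_1,\dots,a_{n+1}$ are the vertices of a regular simplex centered at $0$. By Lemma 2, $0$ is a strict local l-minimal solution. Any $n$ of the $a_i$ are linearly independent, so there is no $n$-point solution at all.

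For $n=1$ and $f(x)=(x,-x)$, the single operator $Av=ve$ is an approximation of $F_f$ at $0$ in the sense of Gadhi and Ichatouhane (2022). The set $F_f(0)-F_f(0)$ does not meet $-\operatorname{int}Y^+$, yet $A(-1)\in-\operatorname{int}Y^+$. So their Theorem 1 does not hold as stated.

**Theorem 3.** *Let $n\ge3$, $p\geq 1$, $0<\alpha\le1$ and $\alpha<n/p$. There is an $\alpha$-Hölder mapping $f:\mathbb R^n\to\mathbb R^{p+1}$ such that $F_f$ has a strict local l-minimal solution with a neighborhood containing no $p$-point solution.*

**Proof.** We first define $f$ on a Cantor set together with a network of arcs, along which all components decrease. We then extend it to $\mathbb R^n$.

Put $q=p+1$. Let $u_1,\dots,u_q$ be the unit vectors of $\mathbb R^q$, let $\mathbf 1=\sum_ju_j$, and write $|\nu|=\sum_i\nu_i$. Vector inequalities are componentwise.

*Step 1. The network.*

Since $\alpha p<n$, we can choose an integer $M\ge2$ such that

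$$(2L)^\alpha\le M,\qquad\text{where } L=\lceil(qM^p)^{1/n}\rceil .$$

Put $\rho=1/(2L)$. The set of *digits*

$$\mathcal D=\{\nu\in\{0,\dots,M-1\}^q:\ \min_i\nu_i=0\}$$

has at most $qM^p\le L^n$ elements, and $|\nu|\le p(M-1)$ on $\mathcal D$. If $\nu\in\mathcal D$ and $\nu_j<M-1$, define the digit

$$\nu^j=\nu+u_j-m\mathbf 1,\qquad m=\min_i(\nu+u_j)_i\in\{0,1\}.$$

Divide $Q=[0,1]^n$ into $L^n$ equal cells and assign a different cell to each digit $\nu$. Let $S_\nu$ be the homothety of ratio $\rho$ mapping $Q$ onto the cube concentric with that cell. For a word $w=\nu_1\cdots\nu_k$ of digits, put $S_w=S_{\nu_1}\circ\dots\circ S_{\nu_k}$ and $Q_w=S_w(Q)$. The empty word corresponds to the identity. Infinite words $\omega$ label the points $x_\omega$ of a Cantor set $\mathcal C$. Let $\bar x\in\operatorname{int}Q$ be the point all of whose digits are $\mathbf 0$.

Fix distinct points $P_0,\dots,P_q$ on the boundary of $Q$, and call the points $P_{w,j}=S_w(P_j)$ *ports*. Choose oriented polygonal arcs

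- from $P_0$ to $P_{\mathbf 0,0}$;
- from $P_{\nu,j}$ to $P_{\nu^j,0}$, for $\nu\in\mathcal D$ and $j\ge1$ with $\nu_j<M-1$;
- from $P_{\nu,j}$ to $P_j$, for $\nu\in\mathcal D$ and $j\ge1$ with $\nu_j=M-1$.

We require the interiors of these arcs to be pairwise disjoint and to lie in the connected open set $\operatorname{int}Q\setminus\bigcup_\nu Q_\nu$. This is possible by general position, and it is the only place where $n\ge3$ is used.

Let $\Gamma$ be the union of these arcs, and set

$$N=\mathcal C\cup\bigcup_wS_w(\Gamma).$$

The set $N$ is compact, and its arcs meet only at ports. Every port other than $P_1,\dots,P_q$ is the initial point of an arc.

*Step 2. The values.*

Let $b_k=(3q)^{-k}/(2q)$ and $\theta_k=3b_k$, so that $q\theta_k=b_{k-1}<1$ for $k\ge1$. For a finite or infinite word put

$$\sigma(\nu_1\nu_2\cdots)=\sum_\ell M^{-\ell}\big(\nu_\ell-\theta_\ell|\nu_\ell|\mathbf 1\big).$$

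Define $f(x_\omega)=\sigma(\omega)$. For a word $w$ of length $k$, define

$$f(P_{w,0})=\sigma(w)+M^{-k}b_k\mathbf 1,\qquad f(P_{w,j})=\sigma(w)+M^{-k}(u_j-b_k\mathbf 1)\quad(j\ge1).$$

On each arc, interpolate linearly with respect to arc length.

The components of $\nu-\theta_\ell|\nu|\mathbf 1$ add up to $|\nu|(1-q\theta_\ell)$. Those of $b_k\mathbf 1$ and of $u_j-b_k\mathbf 1$ have positive sums. Hence

$$f(\bar x)=0,\qquad\sum_if_i(x)>0\quad\text{for }x\in N\setminus\{\bar x\}. \tag{5}$$

*Step 3. All components decrease strictly along every arc.*

Consider an arc of $S_w(\Gamma)$, where $w$ has length $k-1$. We compute $M^k$ times the initial value minus the terminal value.

- For the first kind of arc, it equals $(Mb_{k-1}-b_k)\mathbf 1>0$.
- For the second kind, it equals
  $$\nu+u_j-\nu^j-\big(\theta_k(|\nu|-|\nu^j|)+2b_k\big)\mathbf 1=\big(m(1-q\theta_k)+b_k\big)\mathbf 1>0 .$$
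- For the third kind, $\nu+u_j\ge Mu_j$, so it is at least $(Mb_{k-1}-\theta_k|\nu|-b_k)\mathbf 1$. This is positive, because $\theta_k|\nu|+b_k<\theta_kqM=Mb_{k-1}$.

*Step 4. Any $p$ components can be decreased near each point of $\mathcal C$.*

Let $w$ be the initial word of length $k$ of $\omega$. For $\ell>k$ we have $\theta_\ell\le b_k/q$. Thus, for every $i$,

$$M^k\big(f_i(x_\omega)-\sigma_i(w)\big)\ge-\frac{b_k}{q}\,p(M-1)\sum_{\ell>k}M^{k-\ell}=-\frac pq\,b_k>-b_k .$$

Consequently, for each $j\ge1$,

$$f_i(P_{w,j})<f_i(x_\omega)\qquad\text{for all }i\ne j .$$

Moreover, $P_{w,j}\to x_\omega$ as $k\to\infty$.

*Step 5. The Hölder estimate.*

Below, $c$ denotes positive constants independent of the word and of the points. For $w$ of length $k$, the definitions give

$$\|f-\sigma(w)\|\le cM^{-k}\quad\text{on }N\cap Q_w. \tag{6}$$

Let $x\ne x'$ be points of $N$. Let $w$ be the longest word with $x,x'\in Q_w$, and let $k$ be its length.

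If one of the two points lies in a cube $Q_{w\nu\mu}$ with $\nu,\mu\in\mathcal D$, then the other lies outside $Q_{w\nu}$. In this case $\|x-x'\|\ge c\rho^k$.

Otherwise both points belong to $S_w(\Gamma^+)$, where $\Gamma^+=\Gamma\cup\bigcup_\nu S_\nu(\Gamma)$ is a fixed finite polygonal graph. The continuous functions on $\Gamma^+$ that are linear in arc length on each arc form a finite-dimensional space of Lipschitz functions. On this space the Lipschitz constant is bounded by a multiple of the supremum norm.

In both cases, (6) yields

$$\|f(x)-f(x')\|\le cM^{-k}\min\{1,\rho^{-k}\|x-x'\|\}\le c(M\rho^\alpha)^{-k}\|x-x'\|^\alpha\le c\|x-x'\|^\alpha .$$

*Step 6. Extension.*

Put $d(x)=\operatorname{dist}(x,N)$. By Whitney's extension theorem (Stein, 1970, Chapter VI, §2.2), each $f_i$ has an $\alpha$-Hölder extension $\hat f_i$ to $\mathbb R^n$ that is smooth outside $N$ and satisfies $\|\nabla\hat f_i\|\le c\,d^{\alpha-1}$ there. Choose $\Lambda>c/\alpha$ and define on $\mathbb R^n$

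$$f_i=\hat f_i+\Lambda d^\alpha .$$

These functions are $\alpha$-Hölder. Along the segment from a point $x\notin N$ to a nearest point of $N$, their derivatives are at most $(c-\Lambda\alpha)d^{\alpha-1}<0$. Hence all components decrease strictly on this segment, and (5) holds on all of $\mathbb R^n\setminus\{\bar x\}$.

By Lemma 2, $\bar x$ is a strict local l-minimal solution. Steps 3, 4 and 6 show that the second part of Lemma 2 applies at every point other than $P_1,\dots,P_q$. So $\operatorname{int}Q$ contains no $p$-point solution. ∎

Let $p(n,\alpha)$ be the least $p$ such that, in every $\alpha$-Hölder problem $(P)$ in $n$ variables, all strict local l-minimal solutions are limits of $p$-point solutions. Define $p(n,0)$ in the same way for continuous problems. Theorems 1–3 and Example 1 give the following classification.

**Corollary 1.** *We have*

$$p(n,\alpha)=\begin{cases}n+1&\text{if }n\le2\text{ or }\alpha=1,\\ \lfloor n/\alpha\rfloor+1&\text{if }n\ge3,\ 0<\alpha<1\text{ and }n/\alpha\notin\mathbb N,\\ \infty&\text{if }n\ge3\text{ and }\alpha=0 .\end{cases}$$

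*In the remaining case, $p(n,\alpha)$ equals $n/\alpha$ or $n/\alpha+1$.*

The next two examples explain the form of these statements.

**Example 2** (limits and strictness). On $\Omega=[-\frac12,\frac12]^2$, let

$$F(s,z)=\{(t,-t)+h(s,z,t)e:\ |t|\le1\},\qquad h=(1-s)z^4-2z^2(t-z)^2 .$$

For $z\ne0$ we have $h+|t-z|>0$ for all $|t|\le1$, so $(z,-z)\notin E(s,z)$. Since $F(s,0)$ does not depend on $s$, every point $(s,0)$ is l-minimal.

For each fixed $t$, however, $h<0$ for all small $z\ne0$. So $(s,0)$ is not a $p$-point solution for any $p$. If $z\ne0$, increasing $s$ strictly improves the whole value. Thus there is no $p$-point solution with $|s|<\frac12$, and strictness cannot be omitted from Theorem 1(1) or Theorem 2.

Fixing $s=0$ gives a polynomial problem in one variable whose strict solution $z=0$ is not a $p$-point solution for any $p$. The passage to the limit is therefore necessary too.

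**Example 3** (continuity). Let $p\ge2$. Cover $\mathbb R^2\setminus\{0\}$ by open sectors $C_1,\dots,C_{p+1}$ with vertex $0$, none of which is redundant. Put $f_i(x)=1-\|x\|$ on $C_i$ and $f_i(x)=-\|x\|$ elsewhere. These functions are lower semicontinuous.

By Lemma 2, $0$ is a strict local l-minimal solution. At $x\ne0$, all $f_i$ decrease in the radial direction. At $0$, any $p$ of them decrease along a ray that misses their sectors. So there is no $p$-point solution, and lower semicontinuity is not enough in Theorem 2.

## 5. Necessary optimality conditions

Local weak solutions are covered by a perturbation that is flat to all orders.

**Corollary 2.** *Let $\bar x$ be a local weak l-minimal solution. Put $\varphi(x)=\exp(-\|x-\bar x\|^{-2})$ and $\varphi(\bar x)=0$. Suppose that $F$ is $\alpha$-Hölder and $p>n/\alpha$, or that $F$ is continuous, $n\le2$ and $p=n+1$. Then $\bar x$ is a limit of $p$-point solutions for $F+\varphi e$. In the first case, if $Y$ is Euclidean, it is also a limit of points satisfying $(M_p)$ for $F+\varphi e$.*

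**Proof.** For $x\ne\bar x$ we have $F(x)+\varphi(x)e+Y^+\subseteq F(x)+\operatorname{int}Y^+$. So $\bar x$ is a strict local l-minimal solution for $F+\varphi e$, and Theorem 1 or Theorem 2 applies. ∎

At the points provided by Theorems 1 and 2 and by Corollary 2, approximations can be used as they are for the vector criterion. They may be chosen independently at each base point, with no uniformity or semicontinuity. Part 1 below is the argument of Khanh and Tuan (2011) applied to $p$ copies of $F$.

**Theorem 4.** *Let $\bar x\in\Omega$ and $v\in T(\Omega,\bar x)$.*

1. *Let $\bar x$ be a $p$-point solution with base points $y_i$. Let $\mathcal A_i$ be asymptotically pointwise compact first-order approximations of $F$ at $(\bar x,y_i)$. Then there are an index $i$ and $A\in\mathbb A_i$ with $Av\notin-\operatorname{int}Y^+$.*
2. *Let $(M_p)$ hold at $\bar x$ with points $y_i$ and multipliers $\lambda_i$. Let $\mathcal A_i$ be compact first-order approximations at $(\bar x,y_i)$. Then there are $A_i\in\mathcal A_i$ with*
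   $$\sum_i\langle\lambda_i,A_iv\rangle\ge0 .$$
3. *Under $(M_p)$, let $(\mathcal A_i,\mathcal B_i)$ be compact second-order approximations at $(\bar x,y_i)$, and suppose that $\mathcal A_iv\subseteq-Y^+$ for all $i$. Then for each $w\in T^2(\Omega,\bar x,v)$ there are $A_i\in\mathcal A_i$ and $B_i\in\mathcal B_i$ with*
   $$\sum_i\langle\lambda_i,A_iw+B_i(v,v)\rangle\ge0 .$$

**Proof.** Take $x_k=\bar x+t_kv_k\in\Omega$ with $t_k\downarrow0$ and $v_k\to v$. In the first two parts there are $z_{ik}\in F(x_k)$ and $A_{ik}\in\mathcal A_i$ with

$$z_{ik}=y_i+t_kA_{ik}v_k+o(t_k).$$

- For part 1, pass to a subsequence along which $A_{ik}/a_{ik}\to A_i\in\mathbb A_i$ for each $i$, where either $a_{ik}=1$ or $a_{ik}=\|A_{ik}\|\to\infty$. Then $(z_{ik}-y_i)/(t_ka_{ik})\to A_iv$. If all these limits were in $-\operatorname{int}Y^+$, all $y_i$ would belong to $F(x_k)+\operatorname{int}Y^+$ for large $k$, contrary to Definition 2.

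- For part 2, insert $z_{ik}$ in (1), divide by $t_k$, and pass to the limit along a subsequence.

- For part 3, take instead $x_k=\bar x+t_kv+t_k^2w_k\in\Omega$ with $w_k\to w$. There are $z_{ik}\in F(x_k)$, $A_{ik}\in\mathcal A_i$ and $B_{ik}\in\mathcal B_i$ with
  $$z_{ik}-t_kA_{ik}v=y_i+t_k^2\big(A_{ik}w_k+B_{ik}(v,v)\big)+o(t_k^2).$$
  The left-hand side belongs to $E(x_k)$, because $-A_{ik}v\in Y^+$. Insert it in (1), divide by $t_k^2$, and pass to the limit along a subsequence. ∎

In parts 2 and 3 the same multipliers serve all directions, although neither the contingent cone nor the approximations are assumed convex. No curvature term for $Y^+$ appears.

## 6. Sufficient optimality conditions

The rule $(M_p)$ is sufficient without any continuity assumption.

**Proposition 2.** *If $\bar x$ satisfies $(M_p)$, then it is a $p$-point solution, and hence a local weak l-minimal solution.*

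**Proof.** Suppose that all $y_i$ lie in $F(x)+\operatorname{int}Y^+$ for some $x$ at which (1) holds. Then $z_i=y_i-\tau e\in E(x)$ for small $\tau>0$, and (1) gives

$$-\tau\sum_i\langle\lambda_i,e\rangle+p\tau^2\|e\|^2\ge0 .$$

This is impossible for small $\tau$, since $\sum_i\langle\lambda_i,e\rangle>0$. ∎

For semialgebraic data, this sufficient condition holds at all minimal values outside a set of smaller dimension. Let $Y=\mathbb R^m$, let $\Omega$ be compact and $F$ continuous, and let $\Omega$, $Y^+$ and the graph of $F$ be semialgebraic.

The equality $E(x)=E(x')$ defines a closed semialgebraic equivalence relation on $\Omega$. Such a relation on a compact semialgebraic set has a semialgebraic quotient (Brumfiel, 1987; van den Dries, 1998, Chapter 10). That is, there is a continuous semialgebraic surjection $\pi$ of $\Omega$ onto a compact semialgebraic set $\Omega'$ whose fibers are the equivalence classes. Let $\mathcal M$ be the image under $\pi$ of the set of l-minimal points. It is semialgebraic, it parametrizes the minimal values, and its dimension $d$ is at most $n$.

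**Theorem 5.** *Under these assumptions there is a semialgebraic set $\mathcal M^\circ$, relatively open and dense in $\mathcal M$, with $\dim(\mathcal M\setminus\mathcal M^\circ)<d$, such that every point of $\pi^{-1}(\mathcal M^\circ)$ satisfies $(M_{d+1})$.*

**Proof.** The mapping $E$ descends to a continuous semialgebraic objective on $\Omega'$. For this problem, $\mathcal M$ is the set of l-minimal points, and $\{u:u\preceq\bar u\}=\{\bar u\}$ for each $\bar u\in\mathcal M$.

Take $C=\operatorname{cl}\mathcal M$ and $p=d+1$. The sets (2) are semialgebraic of dimension at most $d$, and hence null. By Proposition 1, the set $\mathcal M_1$ of points of $\mathcal M$ satisfying $(M_{d+1})$ is dense in $\mathcal M$. It is semialgebraic by the Tarski–Seidenberg theorem.

Put $\mathcal M^\circ=\mathcal M\setminus\operatorname{cl}(\mathcal M\setminus\mathcal M_1)$. Every nonempty semialgebraic set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$. Applied to $\mathcal M_1$, this gives $\dim(\mathcal M\setminus\mathcal M^\circ)<d$. It also shows that two disjoint semialgebraic sets cannot both be dense in a nonempty relatively open semialgebraic part of $\mathcal M$. So $\mathcal M^\circ$ is dense.

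Finally, $(M_{d+1})$ lifts from $\Omega'$ to $\Omega$, by continuity of $\pi$ and the remark after Definition 3. ∎

## 7. Conclusion

Up to taking limits, strict local solutions under the set criterion are governed by the vector criterion at finitely many base points. In one or two variables, $n+1$ points suffice for all continuous objectives. In three or more variables, $p$ points suffice for all $\alpha$-Hölder objectives when $\alpha>n/p$, and they do not when $\alpha<n/p$.

We have not settled the borderline case $n\ge3$, $\alpha=n/p<1$. We also do not know whether the points given by Theorem 2 in the plane can always be chosen to satisfy $(M_3)$ when $Y$ is Euclidean.
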